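# Statistical limits on the inference of proliferation rates under phenotypic switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many cancers contain cells that switch between phenotypes with different rates of division and death. Working with a $K$-type branching process, Gunnarsson, Foo and Leder found that division rates are hard to estimate from cell numbers, and that net growth rates are hard to estimate from cell fractions. We bound what a better estimator or experimental design could gain.

For arbitrary rates, starting populations and durations, one exact count carries Fisher information at most $2K^2\log^2(\mu+55)/(b_jd_j)$ about the division rate $b_j$ at fixed net growth. Here $d_j$ is the death rate and $\mu$ is the expected number of cells. The logarithm can be removed when the rates are bounded, the division rates are bounded below, and either the duration is bounded or switching is uniformly irreducible. In the latter case, if all death rates are at most $\bar d\in[1/R,1]$, the minimax squared error over all adaptive designs with $R\ge 2K$ counts has order $\bar d/R$. Fixed designs with large starting populations cannot improve on order $\min(\bar d^2,1/R)$.

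Under the same bounds on the rates and for bounded durations, suppose that cell fractions are obtained by sampling at most a proportion $\rho\le1/2$ of each culture. Then the worst-case error in the net growth rate is at least of order $\min(1,1/(\rho\sqrt R))$, however many cells are grown.

## 1 Introduction

A tumor that grows slowly because its cells rarely divide is very different from one in which frequent division is offset by frequent death. The two have different chances of extinction and accumulate mutations at different speeds. When cells also switch between phenotypes, the distinction must be made for each phenotype.

Gunnarsson, Foo and Leder [1] developed a Gaussian likelihood framework for this problem, aimed at experiments in which large sorted subpopulations are expanded in culture. They identified two obstacles. With cell number data, the division rates were estimated less accurately from 100 replicates than the net growth rates were from three. With cell fraction data, the net growth rates were also out of reach. The evidence consisted of moment calculations at time zero and simulations of one estimator, and the authors proposed optimal design as a next step.

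It is not evident that these obstacles are intrinsic. The exact distribution of a count has a lattice structure, an atom at extinction and non-Gaussian tails, all of which the Gaussian model discards. The experimenter could also mix phenotypes, seed very few cells, wait very long, or choose each experiment in light of earlier ones. The likelihood has no closed form in general, so these options are difficult to compare directly.

Our aim is to prove bounds for the exact model that cover such choices. For cell number data, we bound the information in one count for all rates and all designs, with only a logarithmic dependence on the number of cells. Under the regularity conditions of Section 3.1, we remove this dependence and find the minimax error up to constants. When death is rare, fixed large-population designs fall short of this optimum by an unbounded factor. For cell fractions sampled from cultures of bounded duration, we show that the second obstacle is intrinsic, and that it worsens as the sampled proportion decreases.

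Section 2 reviews earlier work, and Section 3 describes the model and the permitted experiments. The results are stated in Section 4 and discussed in Section 5. All proofs are in the appendices.

## 2 Review of prior work

The closest work is [1]. It proves that all rates are structurally identifiable from cell numbers, and it compares several designs numerically. It contains no lower bound on the estimation error.

For a single type, the transition probabilities are explicit, and maximum likelihood estimation was studied by Keiding [2]. Davison, Hautphenne and Kraus [3] show that moment estimators of the division and death rates have variance inversely proportional to the number of counts, even when the initial population diverges. This describes particular estimators under particular sampling schemes. Lockhart [4] showed that one Galton–Watson trajectory allows consistent estimation of little beyond the offspring mean and variance. Fisher information has also been used to optimize designs numerically, for example for partially observed pure birth processes [5]. We know of no earlier bound for the switching model that is uniform over designs.

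For fraction data, Wang et al. [6] observed that the variance of cell fractions carries information on population size. Theorem 5 limits how accurately any feature of sampled fractions can determine the growth rate.

Our proofs borrow three ideas:

- Complex interpolation has been used in minimax theory for population recovery [7]. There the complex variable is the argument of a generating function, while here it is a rate.
- The trade-off between sampling probability and birth rate is known in phylogenetics [8].
- The use of the second-order Hoeffding component to control the Fisher information of a sum is close to an argument of Johnson [9].

## 3 Models and methods

### 3.1 Multitype branching process model

We use the model of [1]. There are $K$ types, and cells act independently. A type-$j$ cell splits into two type-$j$ cells at rate $b_j$, dies at rate $d_j$, and becomes a type-$k$ cell at rate $\nu_{jk}$. Put $\lambda_j=b_j-d_j$. Let $\mathbf A$ have off-diagonal entries $\nu_{jk}$ and row sums $\lambda_j$, and let $\mathbf M(t)=e^{t\mathbf A}$.

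Started from the row vector $\mathbf n\ne\mathbf 0$, the vector of cell numbers $\mathbf Z(t)$ has mean $\mathbf n\mathbf M(t)$. For a vector of cell numbers, $|\mathbf z|$ is the sum of its coordinates. We write $\mathbb P_j$ and $\mathbb E_j$ when $\mathbf n$ is the unit vector $\mathbf e_j$. The column vector with entries $G_j(u)=1-\mathbb E_j[\mathbf s^{\mathbf Z(u)}]$ solves the backward equation [10]

$$\mathbf G'=\mathbf A\mathbf G-\mathbf b\,\mathbf G^2,\qquad \mathbf G(0)=\mathbf 1-\mathbf s,\tag{1}$$

where products of vectors are taken coordinatewise.

Fix a unit of time and a number $\beta\ge2$. Some of our results use the following conditions.

**(B)** For all $k$ and $l\neq k$, we have $1/\beta\le b_k\le\beta$, $\ 0\le d_k\le\beta$ and $0\le\nu_{kl}\le\beta$.

**(C)** The directed graph of pairs $(k,l)$ with $\nu_{kl}\ge1/\beta$ is strongly connected.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and $\beta$. They may change from line to line.

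### 3.2 Experimental assumptions

A *count* $(\mathbf n,t)$ returns $\mathbf Z(t)$ without error. A *design* consists of $R$ measurements, each chosen using the earlier outcomes and independent randomness. This includes endpoint data. By the Markov property it also includes sequential counts, since $\mathbf n$ can be an earlier outcome. Measurement noise whose conditional law is known can only reduce the information.

A *fraction measurement* $(\mathbf n,t,m)$ starts a new culture from $\mathbf n$. It returns the types of $m$ cells drawn without replacement at time $t$, or of all cells if there are fewer than $m$. In a design with $R$ measurements, it has *depth at most $\rho$* if

$$\mathbb P\big(\mathrm{Bin}(|\mathbf Z(t)|,\rho)<m\big)\le\frac1{20R}\tag{2}$$

for every parameter value under consideration. By Chernoff's bound, (2) holds if $m\ge4\log(40R)$ and $\mathbb P(|\mathbf Z(t)|<2m/\rho)\le1/(40R)$.

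### 3.3 Information on division and death

Raising $b_j$ and $d_j$ by the same amount leaves $\mathbf A$ unchanged. Let $\partial_j$ denote the derivative in this direction, and let $p$ be the distribution of $\mathbf Z(t)$. For $b_j,d_j>0$, define

$$I_j(\mathbf n,t)=\sum_{\mathbf z:\,p(\mathbf z)>0}\frac{(\partial_jp(\mathbf z))^2}{p(\mathbf z)}.$$

This is the information on $b_j$, or equivalently on $d_j$, when $\mathbf A$ and the other division rates are known.

Our main observation is that the generating function of $\mathbf Z(t)$ remains bounded by 1 when $b_j+d_j$ is moved into the complex right half-plane with $\mathbf A$ fixed. A bounded holomorphic function cannot vary quickly, and this limits $I_j$.

## 4 Results

### 4.1 Cell number data

#### 4.1.1 The information in one count

The first bound requires no regularity conditions.

**Theorem 1.** *Let the rates be arbitrary nonnegative numbers with $b_j,d_j>0$. For all $\mathbf n$ and $t$, with $\mu=\mathbb E|\mathbf Z(t)|$,*

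$$I_j(\mathbf n,t)\le\frac{2K^2\log^2(\mu+55)}{b_jd_j}.$$

*Proof.* Appendix A. ∎

By comparison, the information in a continuously observed trajectory is proportional to the expected total time lived by type-$j$ cells. In a large culture, a count loses almost all of it.

The second bound does not depend on the number of cells at all. It covers growing, critical and declining populations with the same constant.

**Theorem 2.** *Assume (B) and $d_j>0$. Then*

$$I_j(\mathbf n,t)\le \frac{C}{b_jd_j}$$

*for all $\mathbf n$ and all $t\le\beta$. If (C) also holds, the bound holds for all $\mathbf n$ and all $t>0$.*

*Proof.* Appendix B. ∎

The first part allows arbitrarily rare or irreversible switching.

#### 4.1.2 Large starting populations

In the regime of [1], the information can be computed exactly. Let $\boldsymbol\alpha$ be a probability vector, and put

$$\boldsymbol\Sigma=\sum_k\alpha_k\,\mathrm{Cov}_k\,\mathbf Z(t),\qquad \boldsymbol\Sigma_j=\int_0^t(\boldsymbol\alpha\mathbf M(u))_j\;\mathbf M(t-u)^T\mathbf e_j^T\mathbf e_j\mathbf M(t-u)\,du.$$

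**Theorem 3.** *Suppose that switching is irreducible, all division rates are positive, and $d_j>0$. For fixed $t>0$,*

$$\lim_{N\to\infty}I_j(\lfloor N\boldsymbol\alpha\rfloor,t)=2\,\mathrm{tr}\big((\boldsymbol\Sigma^{-1}\boldsymbol\Sigma_j)^2\big)\le\frac{2K}{(b_j+d_j)^2}.$$

*The constant $2K$ cannot be reduced.*

*Proof.* Appendix C. ∎

The limit is the information in the Gaussian model of [1] without measurement error. In this regime, the exact likelihood therefore contains no additional information on $b_j$.

#### 4.1.3 The best possible design

When $d_j\ll b_j$, Theorems 2 and 3 differ by a factor of order $b_j/d_j$. The next result shows that a change of design can recover this factor when all death rates are small. Let $\Theta(\bar d)$ be the set of rates satisfying (B), (C) and $\max_kd_k\le\bar d$.

**Theorem 4.** *Let $R\ge2K$ and $1/R\le\bar d\le1$.*

1. *With the infimum taken over all designs with $R$ counts and all estimators,*
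$$c\,\frac{\bar d}R\le\inf\ \sup_{\Theta(\bar d)}\mathbb E(\hat b_j-b_j)^2\le C\,\frac{\bar d}R.$$
2. *Fix $(\boldsymbol\alpha_r,t_r)$ for $r=1,\dots,R$. For the design with counts $(\lfloor N\boldsymbol\alpha_r\rfloor,t_r)$,*
$$\liminf_{N\to\infty}\ \inf_{\hat b_j}\ \sup_{\Theta(\bar d)}\mathbb E(\hat b_j-b_j)^2\ge c\min(\bar d^2,1/R).$$

*Both statements also hold for the estimation of $d_j$.*

*Proof.* Appendix D. ∎

The design that attains the upper bound is simple. It uses one large culture of each type to learn $\mathbf A$. All other cultures are seeded with a single cell, and one records only whether they die out. To estimate the death rates to within a small fixed multiple of $\bar d$, order $1/\bar d$ counts are necessary and sufficient. Fixed large-population designs need at least order $1/\bar d^2$.

### 4.2 Cell fraction data

Fix rates satisfying (B), and add an unknown $\theta$ with $|\theta|\le1/(5\beta)$ to every division rate. This shifts $\lambda_1$ by $\theta$. The switching rates, the death rates and the differences $\lambda_k-\lambda_1$ are unchanged, and may be regarded as known.

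**Theorem 5.** *Let $0<\rho\le1/2$. Consider any design with $R$ fraction measurements, each of duration at most $\beta$ and depth at most $\rho$. For every estimator $\hat\lambda_1$, there is a value of $\theta$ for which*

$$\mathbb P\left(|\hat\lambda_1-\lambda_1|\ge c\min\Big(1,\frac1{\rho\sqrt R}\Big)\right)\ge\frac25.$$

*Proof.* Appendix E. ∎

The bound involves neither the number of cells seeded nor the number sampled, except through $\rho$. A small error $\varepsilon$ requires at least order $(\rho\varepsilon)^{-2}$ cultures. In contrast, $K$ counts of cultures started from $N$ cells determine $\lambda_1$ with error $O(N^{-1/2})$, as shown in Appendix D.

### 4.3 Comparison

Table 1 summarizes the consequences for estimation. Growing more cells improves the estimates of $\mathbf A$ from counts without limit. In the other rows, the error has a floor that does not depend on the number of cells.

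| Data | Target | Order of the worst-case error |
|---|---|---|
| $K$ counts, $N$ starting cells each | $\lambda_j,\ \nu_{jk}$ | at most $N^{-1/2}$ |
| $R$ counts, fixed design, $N\to\infty$ | $b_j,\ d_j$ | at least $\min(\bar d,R^{-1/2})$ |
| $R$ counts, best adaptive design | $b_j,\ d_j$ | exactly $(\bar d/R)^{1/2}$ |
| $R$ fraction measurements of depth at most $\rho$ | $\lambda_1$ | at least $\min(1,\rho^{-1}R^{-1/2})$ |

*Table 1: Estimation error under the assumptions of Theorems 4 and 5.*

## 5 Discussion

Under our assumptions, both obstacles found in [1] are properties of the data. For cell numbers, the choice of design can improve the squared error by a factor governed by the ratio of division to death, but it cannot improve the order $1/R$.

Counting dead cells, as suggested in [1], avoids the bound by turning death into a switch to an observed state. This remedy depends on knowing how many deaths are recorded. Suppose that each type-$j$ death is recorded with an unknown probability $\phi_j<1$. Then $b_j$ can be varied with $\lambda_j$ and $\phi_jd_j$ fixed. Theorem 1 applies to this variation, with $K+1$ types and with $(1-\phi_j)d_j$ in place of $d_j$.

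Our results have several limitations. First, we do not know whether the logarithm in Theorem 1 can be removed with a constant depending only on $K$. By Theorem 3, such a constant would have to grow at least linearly in $K$.

Second, the constants in Theorems 2, 4 and 5 are not explicit, and the constant in Theorem 1 is generous. Theorem 3 is the most useful result for numerical planning.

Third, we prove no matching upper bound for Theorem 5. That theorem also does not cover the exact fractions of an entire culture, which reveal the population size whenever the counts are coprime.

Finally, we assume that a division leaves no visible mark on the daughter cells. Assays that record generation numbers are outside the model.

## Appendix A: Proof of Theorem 1

### A.1 Complex rates

**Lemma 6.** *Let $b_k(u)$ be continuous complex functions with $2\,\mathrm{Re}\,b_k(u)\ge\lambda_k$. With $\mathbf A$ fixed, the set $\{\mathbf G:\max_k|1-G_k|\le1\}$ is forward invariant under the differential equation in (1).*

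*Proof.* Put $F_k=1-G_k$, so that

$$F_k'=\sum_{l\ne k}\nu_{kl}(F_l-F_k)+\lambda_k(F_k-1)+b_k(1-F_k)^2.$$

If $|F_k|=1$, then $\bar F_k(1-F_k)^2=-2(1-\mathrm{Re}\,F_k)$. If also $|F_l|\le1$ for all $l$, then

$$\mathrm{Re}(\bar F_kF_k')=\sum_{l\ne k}\nu_{kl}\big(\mathrm{Re}(\bar F_kF_l)-1\big)+(\lambda_k-2\,\mathrm{Re}\,b_k)(1-\mathrm{Re}\,F_k)\le0.$$

The vector field is locally Lipschitz and lies in the tangent cone of the closed polydisc at each boundary point. Nagumo's theorem gives invariance. ∎

Let $\mathbb S=\{w:|\mathrm{Im}\,w|<\pi/4\}$. We write $\hat p(\xi)=\sum_{\mathbf z}p(\mathbf z)e^{i\xi\cdot\mathbf z}$ for $\xi\in[-\pi,\pi]^K$. Call a family $(p_w)_{w\in\mathbb S}$ of complex sequences on $\mathbb N_0^K$ *admissible* if:

- $p_w$ is the sequence of Fourier coefficients of a function $\hat p_w(\xi)$ that is jointly continuous, holomorphic in $w$, and bounded by 1 in modulus;
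- for real $w$, $p_w$ is a probability distribution whose mean $\bar{\mathbf z}$ does not depend on $w$.

Parseval's identity gives $\|p_w\|_2\le1$. Let $\mathcal I(w)$ be the Fisher information at a real $w$.

Define

$$b_j(w)=\big(\sqrt{b_j}\cosh w+\sqrt{d_j}\sinh w\big)^2,\qquad d_j(w)=\big(\sqrt{b_j}\sinh w+\sqrt{d_j}\cosh w\big)^2,\tag{3}$$

and keep all other rates fixed. These rates are nonnegative for real $w$, and their difference is $\lambda_j$. Moreover,

$$2b_j(w)-\lambda_j=\tfrac12\big(\sqrt{b_j}+\sqrt{d_j}\big)^2e^{2w}+\tfrac12\big(\sqrt{b_j}-\sqrt{d_j}\big)^2e^{-2w}$$

has positive real part on $\mathbb S$. Take $s_k=e^{i\xi_k}$ in (1). By Lemma 6 and holomorphic dependence on parameters, $\hat p_w(\xi)=\prod_k(1-G_k(t))^{n_k}$ defines an admissible family. Since $b_j'(0)=2\sqrt{b_jd_j}$,

$$\mathcal I(0)=4b_jd_j\,I_j(\mathbf n,t).\tag{4}$$

### A.2 From holomorphy to information

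**Lemma 7.** *Let $f$ be holomorphic near $\{|w|\le r\}$ and nonnegative for real $w$, with $f(0)>0$. Then*

$$\frac{f'(0)^2}{f(0)}\le\frac4{r^2}\left(\frac1{2\pi}\int_0^{2\pi}|f(re^{i\varphi})|\,d\varphi-f(0)\right).$$

*Hence an admissible family satisfies $\mathcal I(0)\le4r^{-2}\big(\sup_{|w|=r}\|p_w\|_1-1\big)$ for $0<r<\pi/4$.*

*Proof.* By continuity in $r$, we may assume that $f$ has no zeros on the circle. Its real zeros have even order, and its other zeros occur in conjugate pairs. Let $\mathcal B$ be the Blaschke product for the disc formed from one zero of each pair and from the real zeros with half their multiplicities. Then

$$f(w)=\mathcal B(w)\,\overline{\mathcal B(\bar w)}\,h(w)^2,$$

where $h$ is holomorphic, has no zeros, and is positive on the real diameter.

The function $g=\mathcal Bh$ satisfies $|g|^2=f$ on the diameter and $|g|^2=|f|$ on the circle. The first identity gives $f'(0)^2\le4f(0)|g'(0)|^2$. By Parseval's identity, the second shows that $f(0)+r^2|g'(0)|^2$ is at most the average of $|f|$ on the circle. The last assertion follows by summing over $\mathbf z$. ∎

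We use the three-lines theorem for bounded holomorphic functions with values in a finite-dimensional normed space. It states that the logarithm of the supremum of the norm on a horizontal line is convex in the height of the line. The map $x_0\tanh$ takes $\mathbb S$ onto the disc of radius $x_0$, which gives the following local form.

**(T)** Given $x_0>0$ and $\eta\in(0,1)$, there is $r>0$ with this property. If a holomorphic function on $|w|<x_0$ has norm at most $a'$, and norm at most $a\le a'$ on the real diameter, then its norm is at most $a^{1-\eta}(a')^\eta$ on $|w|\le r$.

*Proof of Theorem 1.* Use the family (3), and put $v(\mathbf z)=1+|\mathbf z|/\mu$. Then $\sum_{\mathbf z} p_w(\mathbf z)v(\mathbf z)=2$ for real $w$, and

$$\sum_{\mathbf z}v(\mathbf z)^{-2K}\le\Big(\sum_{k\ge0}(1+k/\mu)^{-2}\Big)^K\le(1+\mu)^K.$$

Restrict $\mathbf z$ to a finite set, and consider the vector with entries $p_w(\mathbf z)\,v(\mathbf z)^{1+4i(K+1)w/\pi}$. At height $\mathrm{Im}\,w=\pi\eta/4$, its $\ell^1$ norm is $\sum|p_w|\,v^{1-(K+1)\eta}$. This is at most 2 when $\eta=0$. By the Cauchy–Schwarz inequality, its supremum over the line has upper limit at most $(1+\mu)^{K/2}$ as $\eta\uparrow1$.

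Apply the three-lines theorem, exhaust $\mathbb N_0^K$ by finite sets, and use $p_{\bar w}=\overline{p_w}$. We obtain

$$\|p_w\|_1\le2(1+\mu)^{K\eta/2}\qquad\text{whenever}\qquad\eta=\frac{4|\mathrm{Im}\,w|}{\pi}\le\frac1{K+1}.$$

Let $\eta_0=2/(K\log(\mu+55))$. Since $\log55>4$, we have $\eta_0\le1/(K+1)$. Thus $\|p_w\|_1\le2e$ for $|w|\le\pi\eta_0/4$. Lemma 7 and (4) give

$$b_jd_jI_j\le\frac{4(2e-1)}{\pi^2}\,K^2\log^2(\mu+55),$$

and $4(2e-1)/\pi^2<2$. ∎

## Appendix B: Proof of Theorem 2

### B.1 A criterion involving only real rates

**Lemma 8.** *Let $(p_w)$ be admissible, let $\Gamma\succeq\mathbf I$, and put $\|\xi\|^2=\xi\Gamma\xi^T$. Suppose that $x_0\in(0,\pi/4]$, $\delta\in(0,1]$ and $C_0$ are such that the following hold for all real $|x|<x_0$.*

*(i) $\mathrm{Cov}(p_x)\preceq C_0\Gamma$.*

*(ii) For each $\epsilon\in(0,1]$, we can write $p_x=p_x(\mathbf 0)\mathbf 1_{\{\mathbf 0\}}+q+q'$ with $q,q'\ge0$ and*

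$$\|q'\|_1\le C_0\epsilon^\delta,\qquad|\hat q(\xi)|\le C_0(1+\epsilon^2\|\xi\|^2)^{-K}\quad\text{on }[-\pi,\pi]^K.$$

*Then $\mathcal I(0)$ is bounded by a constant depending only on $K,x_0,\delta$ and $C_0$.*

*Proof.* In this proof, constants depend on these four quantities. Let $|\mathbf z|_*^2=\mathbf z\Gamma^{-1}\mathbf z^T$, and define

$$D=\{\mathbf z\in\mathbb Z^K:|\mathbf z-\bar{\mathbf z}|_*\le1/\epsilon\},\qquad E=\{\mathbf z\in\mathbb Z^K:|\mathbf z|_*\le\epsilon^{K+2}\}.$$

Unit cubes have diameter at most $\sqrt K$ in this norm, so $\#D\le C\epsilon^{-K}\sqrt{\det\Gamma}$. We can also cover $D$ by $C\epsilon^{-K(K+3)}$ sets of diameter $\epsilon^{K+2}$, each containing at most $\#E$ lattice points. Hence $\#D/\#E\le C\epsilon^{-K(K+3)}$.

Let $\phi$ be the uniform distribution on $E$. Write $p^\circ=p-p(\mathbf 0)\mathbf 1_{\{\mathbf 0\}}$, and set

$$U_\epsilon p=p(\mathbf 0)\mathbf 1_{\{\mathbf 0\}}+\mathbf 1_D\cdot(\phi*p^\circ).$$

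The Fourier transform of $p_w^\circ$ is bounded by 2. By the Cauchy–Schwarz inequality and Parseval's identity, for all $w\in\mathbb S$,

$$\|U_\epsilon p_w\|_1\le1+2(\#D/\#E)^{1/2}\le C\epsilon^{-K(K+3)/2}.$$

Now let $x$ be real with $|x|<x_0$. Since $|\hat\phi(\xi)-1|\le\epsilon^{K+2}\|\xi\|$,

$$\|\phi*q-q\|_2^2\le C\epsilon^{2K+4}\int_{\mathbb R^K}\frac{\|\xi\|^2\,d\xi}{(1+\epsilon^2\|\xi\|^2)^{2K}}\le\frac{C\epsilon^{K+2}}{\sqrt{\det\Gamma}}.$$

Chebyshev's inequality gives $p_x(D^c)\le C\epsilon^2$. Therefore

$$\|U_\epsilon p_x-p_x\|_1\le p_x(D^c)+2\|q'\|_1+(\#D)^{1/2}\|\phi*q-q\|_2\le C\epsilon^\delta.$$

The finitely supported holomorphic function $(U_{2^{-k-1}}-U_{2^{-k}})p_w$ thus has $\ell^1$ norm at most $C2^{-\delta k}$ on $(-x_0,x_0)$, and at most $C2^{kK(K+3)/2}$ on the disc. By (T), its norm is at most $C2^{-\delta k/2}$ on a disc $|w|\le r$ that does not depend on $k$.

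Adding these functions to $U_1p_w$ gives a uniformly convergent series of norm at most $C$. Its sum equals $p_w$ for real $w$, and hence on the whole disc by the identity theorem. Lemma 7 completes the proof. ∎

We apply Lemma 8 to the family (3). Choose $x_0=x_0(\beta)$ so that the rates satisfy (B) with $2\beta$ in place of $\beta$ for real $|x|<x_0$. The estimates below are uniform in such $x$, and $\Gamma$ depends only on $\mathbf A$, $\mathbf n$ and $t$. By (4), it suffices to verify (i) and (ii).

### B.2 Bounded durations

Let $t\le\beta$. Then $M_{jk}(t)\le Ct$ for $j\ne k$, while $M_{jj}(t)\ge c$ and $|M_{jj}(t)-1|\le Ct$. For all $j$ and $k$,

$$\mathbb P_j(\mathbf Z(t)=\mathbf e_k)\ge cM_{jk}(t),\qquad\mathbb P_j(\mathbf Z(t)=2\mathbf e_j)\ge ct.\tag{5}$$

For the first inequality, follow the switching chain of one cell. The quantity $M_{jk}(t)$ weights each path from $j$ to $k$ by $\exp\int\lambda$. The probability of no division or death along that path is $\exp(-\int(b+d))$. The second inequality comes from a single division with no other event.

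Differentiating (1) twice in $s_k$ gives

$$\mathbb E_j[Z_k(t)(Z_k(t)-1)]=2\int_0^t\sum_lM_{jl}(t-u)\,b_l\,M_{lk}(u)^2\,du\le Ct\,M_{jk}(t).\tag{6}$$

Set $\gamma_k=n_kt+\sum_{j\ne k}n_jM_{jk}(t)$ and $\Gamma=\mathrm{diag}(1+\gamma_k)$. By (6), $\mathrm{Var}\,Z_k(t)\le C\gamma_k$, which gives (i).

Let $F_j(\xi)$ be the characteristic function of $\mathbf Z(t)$ under $\mathbb P_j$. For an independent copy $\mathbf Z'$, we have $1-|F_j|^2=\frac12\mathbb E_j|e^{i\xi\cdot\mathbf Z}-e^{i\xi\cdot\mathbf Z'}|^2$. Hence (5) gives

$$1-|F_j|^2\ge ct\,|e^{i\xi_j}-1|^2+c\sum_{k\ne j}M_{jk}(t)\,|e^{i\xi_k}-e^{i\xi_j}|^2\ge c\Big(t\xi_j^2+\sum_{k\ne j}M_{jk}(t)\,\xi_k^2\Big).$$

The last step uses the triangle inequality and $M_{jk}(t)\le Ct$. It follows that

$$|\hat p_x(\xi)|\le\exp\Big(-c\sum_k\gamma_k\xi_k^2\Big)\le Ce^{-c\|\xi\|^2}.\tag{7}$$

Also $p_x(\mathbf 0)\le e^{-c|\mathbf n|}\le Ce^{-c\|\xi\|^2}$, because $\|\xi\|^2\le C(1+|\mathbf n|)$. Thus (ii) holds with $q'=0$.

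### B.3 Long durations

Assume (C), and let $t\ge1$. We write $\asymp$ for equality up to constant factors.

*Step 1: Survival.* By (C), all entries of $\mathbf M(1/2)$ are at least $c$. Let $\mathbf A\mathbf v=\sigma\mathbf v$ be the Perron eigenpair, with $\max_kv_k=1$. Then $|\sigma|\le C$ and $v_k\ge c$. Consequently $M_{jk}(u)\le Ce^{\sigma u}$ for $u\ge0$, and $M_{jk}(u)\ge ce^{\sigma u}$ for $u\ge1/2$.

Put $L(u)=1+\int_0^ue^{\sigma s}ds$ and $\ell=L'/L$, so that $\ell'=\sigma\ell-\ell^2$ and $\ell(0)=1$. The survival probabilities $Q_j(u)=\mathbb P_j(\mathbf Z(u)\ne\mathbf 0)$ solve the cooperative system (1) from the initial value $\mathbf 1$. A large multiple of $\ell\mathbf v$ is a supersolution, and a small multiple is a subsolution. Hence $Q_j\asymp\ell$.

*Step 2: Moments.* Fix $\xi$, and let $\mathbf m_i(u)$ have entries $\mathbb E_j(\xi\cdot\mathbf Z(u))^i$. By (1),

$$\mathbf m_i'=\mathbf A\mathbf m_i+\mathbf b\sum_{l=1}^{i-1}\binom il\mathbf m_l\,\mathbf m_{i-l}.$$

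With $|\cdot|$ denoting the Euclidean norm here, define the quadratic forms

$$V(u)=|\xi|^2+\int_0^ue^{-\sigma s}|\mathbf m_1(s)|^2ds,\qquad|\xi|_u^2=L(u)V(u).$$

Both increase with $u$, and $\int_0^u|\mathbf m_1|\le|\xi|_u$ by the Cauchy–Schwarz inequality. Variation of constants, applied successively for $i=2,3,4$, gives

$$|\mathbf m_i(u)|\le Ce^{\sigma u}V(u)\,|\xi|_u^{i-2}=C\ell(u)\,|\xi|_u^i.\tag{8}$$

Since $m_{1,j}^2\le Q_jm_{2,j}$, we get $V'\le C\ell V$. Therefore, for a constant $C_1$,

$$|\xi|_t^2\le\big(L(t)/L(u)\big)^{C_1}|\xi|_u^2\qquad(u\le t).\tag{9}$$

Next put $\bar m_j=m_{1,j}/Q_j$ and $H_j=m_{2,j}-Q_j\bar m_j^2$. Then $\mathbf H(0)=\mathbf 0$, and differentiation gives

$$H_j'=(\mathbf A\mathbf H)_j+b_jm_{1,j}^2+\sum_{k\ne j}\nu_{jk}Q_k(\bar m_k-\bar m_j)^2.$$

For $u\ge1$, it follows that

$$H_j(u)\ge ce^{\sigma u}\int_0^{u-1/2}e^{-\sigma s}|\mathbf m_1(s)|^2ds\ge c\,\ell(u)\,|\xi|_u^2.$$

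The last step holds because the integrand starts at $|\xi|^2$ and changes by at most a constant factor on unit intervals. Thus, conditionally on survival, $\xi\cdot\mathbf Z(u)$ has variance at least $c|\xi|_u^2$ and fourth moment at most $C|\xi|_u^4$.

*Step 3: Fourier decay for one surviving clone.* For a solution $\mathbf G$ of (1), the functions $Y_j=1-G_j/Q_j$ satisfy

$$Y_j'=\sum_{k\ne j}\nu_{jk}\frac{Q_k}{Q_j}(Y_k-Y_j)+b_jQ_j(Y_j^2-Y_j).$$

If $y=\max_j|Y_j|\le1$, the upper right derivative of $y$ is at most $-c\ell y(1-y)$. Hence $y$ is nonincreasing, and

$$y(t)\le y(u)\big(L(u)/L(t)\big)^{c(1-y(u))}\qquad(u\le t).\tag{10}$$

Take $s_k=e^{i\xi_k}$ with $\xi\in[-\pi,\pi]^K$. Then $Y_j(u)$ is the characteristic function of $\mathbf Z(u)$ given survival. Apply $1-\cos a\ge a^2/2-a^4/24$ to the difference of two independent copies. By Step 2, there is $c_0>0$ such that

$$y(u)\le1-c|\xi|_u^2\qquad\text{if }u\ge1\text{ and }|\xi|_u\le c_0.\tag{11}$$

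If $|\xi|_t>c_0$, let $u$ be the first time in $[1,t]$ with $|\xi|_u\ge c_0$. Then $|\xi|_u\le C$ and $y(u)\le1-c$. For $u>1$, this follows from (11). For $u=1$, it holds because $|\xi|\ge c$, and $\mathbf Z(1)$ takes each of the values $\mathbf e_k$ and $2\mathbf e_k$ with probability at least $c$.

In this case, (9) and (10) give $y(t)\le\min(1-c,C|\xi|_t^{-c})$. Together with (11), this yields a constant $\delta_1>0$ such that

$$y(t)\le(1+|\xi|_t^2)^{-\delta_1}\qquad\text{for all }t\ge1\text{ and }\xi\in[-\pi,\pi]^K.\tag{12}$$

*Step 4: The whole population.* Put $n_*=|\mathbf n|\,\ell(t)$, and define $\Gamma\succeq\mathbf I$ by $\|\xi\|^2=(1+n_*)|\xi|_t^2$. Condition (i) follows from (8). For (ii), it suffices to treat small $\epsilon$, since otherwise we can take $q=0$.

For $1\le u\le t$, let $S_u$ be the number of cells at time $t-u$ with descendants at time $t$. Given their types, $\mathbf Z(t)$ is a sum of $S_u$ independent clones of age $u$, each conditioned to survive. Let $k\ge k_0:=\lceil K/\delta_1\rceil$. Let $q$ and $q'$ be the law of $\mathbf Z(t)$ restricted to $\{S_u\ge k\}$ and to $\{1\le S_u<k\}$, respectively. By (12) and Bernoulli's inequality,

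$$|\hat q(\xi)|\le\big(1+(\delta_1k/K)\,|\xi|_u^2\big)^{-K}.\tag{13}$$

Suppose first that $n_*\ge1/\epsilon$. Take $u=t$ and $k=\mathbb ES_t/2\asymp n_*$. Since $S_t$ is a sum of independent indicators, $\|q'\|_1\le4/\mathbb ES_t\le C\epsilon$. Now (13) gives (ii).

Suppose next that $n_*<1/\epsilon$, so that $\epsilon^2\|\xi\|^2\le2\epsilon|\xi|_t^2$. If $(L(t)/L(1))^{C_1}\le1/\epsilon$, then (9) shows that $\epsilon^2\|\xi\|^2\le C$. In that case (ii) holds with $q=p_x^\circ$ and $q'=0$.

Otherwise, choose $u\in(1,t]$ with $(L(t)/L(u))^{C_1}=1/\epsilon$, and take $k=k_0$. Then $\epsilon^2\|\xi\|^2\le2|\xi|_u^2$, so (13) is the required Fourier bound. To bound $q'$, start the equation for $\mathbf Y$ at time $u$ from $Y_j(u)=1/2$. The branching property and (10) give

$$\mathbb E_j[2^{-S_u}\mid S_u\ge1]=Y_j(t)\le\epsilon^c.$$

Conditioning on the set of surviving founders extends this bound to every $\mathbf n$. Thus $\|q'\|_1\le2^{k_0}\epsilon^c$. This proves (ii), and with it Theorem 2. ∎

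## Appendix C: Proof of Theorem 3

In this appendix, constants may depend on everything except $N$. Choose $\beta\ge t$ so that (B) holds, and use the family (3). Irreducibility gives $\gamma_k\ge cN$ in (7) for large $N$. By (T), $|\hat p_w(\xi)|\le e^{-cN|\xi|^2}$ on a fixed complex disc about 0. Fourier inversion shows that

$$g_{N,w}(\mathbf y)=N^{K/2}\,p_w\big(\lfloor\bar{\mathbf z}+\sqrt N\,\mathbf y\rfloor\big),\qquad\mathbf y\in\mathbb R^K,$$

is uniformly bounded on this disc.

For real $w$, the central limit theorem and dominated convergence in the inversion formula show that $g_{N,w}(\mathbf y)$ converges to the density of $\mathcal N(\mathbf 0,\boldsymbol\Sigma(w))$. The Fourier bound also shows that $\boldsymbol\Sigma(w)$ is nonsingular. By Vitali's theorem, the derivatives in $w$ converge as well. Hence the integrand in

$$\mathcal I(0)=\int\frac{(\partial_wg_{N,w})^2}{g_{N,w}}\bigg|_{w=0}d\mathbf y$$

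converges pointwise to its Gaussian counterpart. It is uniformly bounded by Lemma 7.

It remains to control the tails. On the shell $2^k\le|\mathbf y|<2^{k+1}$, the integral of $|g_{N,w}|$ is at most $C4^{-k}$ for real $w$, by Chebyshev's inequality. It is at most $C2^{kK}$ on the disc. By (T), it is at most $C2^{-k}$ on a smaller fixed disc. By Lemma 7, the shell contributes at most $C2^{-k}$ to $\mathcal I(0)$.

We may therefore pass to the limit, which gives $I_j\to\frac12\mathrm{tr}((\boldsymbol\Sigma^{-1}\partial_j\boldsymbol\Sigma)^2)$.

The martingale $\mathbf Z(u)\mathbf M(t-u)$ jumps by $\pm\mathbf e_j\mathbf M(t-u)$ at type-$j$ divisions and deaths. Its expected quadratic variation gives

$$\boldsymbol\Sigma=(b_j+d_j)\boldsymbol\Sigma_j+\boldsymbol\Sigma_{\rm rest},\qquad\boldsymbol\Sigma_{\rm rest}\succeq0,\qquad\partial_j\boldsymbol\Sigma_{\rm rest}=0.$$

Thus $\partial_j\boldsymbol\Sigma=2\boldsymbol\Sigma_j$, and the eigenvalues of $\boldsymbol\Sigma^{-1}\boldsymbol\Sigma_j$ lie in $[0,1/(b_j+d_j)]$. This proves the formula and the inequality.

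For sharpness, let the switching graph be a directed cycle. The vectors $\mathbf e_j\mathbf A^i$, $0\le i<K$, are then linearly independent, so $\boldsymbol\Sigma_j$ is positive definite. As $b_j+d_j\to\infty$ with $\mathbf A$ fixed, $(b_j+d_j)\boldsymbol\Sigma^{-1}\boldsymbol\Sigma_j\to\mathbf I$. ∎

## Appendix D: Proof of Theorem 4

### D.1 Lower bounds

We use Le Cam's two-point method. Suppose that on a parameter interval of length $\Delta$, every permitted measurement has average Fisher information at most $J$. By the Cauchy–Schwarz inequality, its laws at the two endpoints satisfy $\|\sqrt p-\sqrt{p'}\|_2^2\le J\Delta^2/4$. Their Hellinger affinity is therefore at least $1-J\Delta^2/8$.

Conditioning successively on the past shows that the complete data from any design have affinity at least $1-RJ\Delta^2/8$. Their total variation distance thus satisfies

$$\mathrm{TV}\le\tfrac12\Delta\sqrt{RJ}.\tag{14}$$

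At one of the endpoints, any estimator errs by at least $\Delta/2$ with probability at least $(1-\mathrm{TV})/2$.

Take all switching rates equal to 1, and take $(b_k,d_k)=(1,0)$ for $k\ne j$. Let $d_j$ range over $[\bar d/2,\bar d]$, with $b_j=1+d_j$. These rates lie in $\Theta(\bar d)$.

For part 1, Theorem 2 allows $J=C/\bar d$. Take $\Delta=c\sqrt{\bar d/R}$, which is at most $\bar d/2$ because $\bar d\ge1/R$.

For part 2, Theorems 2 and 3 and dominated convergence allow $J=2K+1$ for all large $N$. Take $\Delta=\min(\bar d/2,c/\sqrt R)$.

### D.2 Upper bound

Parametrize the model by $(\mathbf A,\mathbf d)$. In these coordinates, (B) defines a compact convex set. Let $\Psi(\mathbf A,\mathbf d)=(\mathbf M(t_0),\mathbf 1-\mathbf Q(t_0))$, where $\mathbf Q$ is the vector of survival probabilities. By (1),

$$\Psi(\mathbf A,\mathbf d)=(\mathbf I,\mathbf 0)+t_0(\mathbf A,\mathbf d)+O(t_0^2)$$

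in the $C^1$ norm on this set. For a small constant $t_0$, the map $\Psi$ therefore multiplies distances by at least $t_0/2$. The same holds for $\mathbf A\mapsto\mathbf M(t_0)$.

For each type $k$, make one count $(N\mathbf e_k,t_0)$. These counts estimate $\mathbf M(t_0)$, and hence $\mathbf A$, with mean squared error at most $C/N$. Take $N=R^2$.

For each $k$, also make $\lfloor R/K\rfloor-1\ge R/(3K)$ counts $(\mathbf e_k,t_0)$, and record the proportion of empty cultures. Following one line of descent shows that $1-Q_k(t_0)\le\bar dt_0$. The empirical version $\hat\Psi$ of $\Psi$ thus has mean squared error at most $C/R^2+C\bar d/R\le C\bar d/R$.

Choose parameters satisfying (B) whose image under $\Psi$ is closest to $\hat\Psi$. Their error is at most $4/t_0$ times that of $\hat\Psi$. Since $\mathbf b$ is linear in $(\mathbf A,\mathbf d)$, the upper bound follows. ∎

## Appendix E: Proof of Theorem 5

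### E.1 Reduction to a thinned count

Let $\theta_0=1/(5\beta)$. At time $t\le\beta$, retain each cell independently with probability

$$\varrho=\tfrac32\rho\,e^{-\theta t}.$$

For $|\theta|\le\theta_0$, we have $\rho\le\varrho\le1.84\rho\le0.92$. The vector $\mathbf X$ of retained cell numbers has a mean that does not depend on $\theta$. We show below that its Fisher information satisfies

$$I_{\mathbf X}(\theta)\le C\rho^2\qquad\text{for all }\mathbf n,\ t\le\beta\text{ and }|\theta|\le\theta_0/2.\tag{15}$$

To deduce the theorem, put the cells in uniformly random order and retain the first $B\sim\mathrm{Bin}(|\mathbf Z(t)|,\varrho)$. This produces $\mathbf X$. Consider a modified measurement that returns the types of the first $\min(m,B)$ cells. Its law given $\mathbf X$ does not depend on $\theta$, so its information is at most $C\rho^2$.

The modified and true measurements agree when $B\ge m$. By (2), the two versions of the complete data have total variation distance at most $1/20$, for each $\theta$.

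Apply (14) to the modified data on $[0,\Delta]$, with $\Delta=c\min(1,1/(\rho\sqrt R))$. Choose $c$ so small that $\Delta\le\theta_0/2$ and the right side of (14) is at most $1/10$. The true data under $\theta=0$ and $\theta=\Delta$ then have total variation distance at most $1/5$, which proves the theorem.

It remains to prove (15). We treat $\rho\le\rho_0$ and $\rho>\rho_0$ separately, for a small constant $\rho_0$.

### E.2 Small sampling proportions

*Step 1: One clone.* Let $\pi$ be the law of $\mathbf X$ for a single founder of type $j$, and let $\dot\pi=\partial_\theta\pi$. We claim that for $\mathbf x\ne\mathbf 0$ and $\mathbf 0\le\mathbf y\le\mathbf x$,

$$|\dot\pi(\mathbf x)|\le C|\mathbf x|\,\pi(\mathbf x),\qquad\pi(\mathbf x)\le C^{|\mathbf x|}\rho^{|\mathbf x|-|\mathbf y|}\,\pi(\mathbf y).\tag{16}$$

In this step, all rates are those of the model with parameter $\theta$, and $F_k(\mathbf s,u)=\mathbb E_k[\mathbf s^{\mathbf Z(u)}]$. By comparison with a pure birth process, there is a constant $\epsilon\in(0,1)$ with $F_k((1+2\epsilon)\mathbf 1,u)\le2$ for $u\le\beta$.

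For $a\in[0,1+\epsilon]$, consider the power series $W_k^a=F_k(a\mathbf 1+\mathbf s,u)-F_k(a\mathbf 1,u)$. It starts from $s_k$ and solves

$$(W_k^a)'=\sum_{l\ne k}\nu_{kl}W_l^a+g_kW_k^a+b_k(W_k^a)^2,\qquad g_k=2b_kF_k(a\mathbf 1,u)-b_k-d_k-\sum_{l\ne k}\nu_{kl}.$$

Let $W^a(\mathbf x)$ be the coefficient of $\mathbf s^{\mathbf x}$ in $W_j^a$ at time $t$. Then $\pi(\mathbf x)=\varrho^{|\mathbf x|}W^{1-\varrho}(\mathbf x)$ for $\mathbf x\neq\mathbf 0$.

Iterating the variation of constants formula expresses $W^a(\mathbf x)$ as an integral over typed binary trees of height $t$ with leaf types $\mathbf x$. The integrand is the product of:

- a factor $\nu_{kl}$ for each switch;
- a factor $b_k$ for each of the $|\mathbf x|-1$ branch points;
- the exponential of the integral of $g$ along the edges, whose total length is at most $t|\mathbf x|$.

For $a=1-\varrho$, the quantities $g_k$, $\log b_k$ and $\log\varrho$ have $\theta$-derivatives bounded by $C$. This proves the first part of (16).

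Since $|g_k|\le C$, the representation also gives $W^a(\mathbf x)\le C^{|\mathbf x|}W^{a'}(\mathbf x)$ for all $a,a'\in[0,1+\epsilon]$. Re-expanding the series about $(1+\epsilon)\mathbf 1$ gives, for $\mathbf 0\ne\mathbf y\le\mathbf x$,

$$W^{1+\epsilon}(\mathbf y)=\sum_{\mathbf x'\ge\mathbf y}\binom{\mathbf x'}{\mathbf y}\epsilon^{|\mathbf x'|-|\mathbf y|}\,W^1(\mathbf x')\ge\epsilon^{|\mathbf x|}\,W^1(\mathbf x).$$

This proves the second part of (16) for $\mathbf y\ne\mathbf 0$. The case $\mathbf y=\mathbf 0$ follows from $\pi(\mathbf e_k)\le C\rho$ and $\pi(\mathbf 0)\ge1-C\rho\ge1/2$.

Applying (16) twice, we obtain

$$\pi(\mathbf x)\le(C\sqrt\rho)^{|\mathbf x|}\sqrt{\pi(\mathbf y)\pi(\mathbf y')}\qquad\text{whenever }\mathbf y+\mathbf y'\le\mathbf x.\tag{17}$$

*Step 2: Sums of clones.* Let $\mathbf X_1,\dots,\mathbf X_n$ be independent with law $\pi$, where $n\ge2$, and let $\mathbf X$ be their sum. For a finitely supported function $f$, define

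$$f_1(\mathbf x)=\mathbb E[f(\mathbf X)\mid\mathbf X_1=\mathbf x],$$

$$f_2(\mathbf x,\mathbf y)=\mathbb E[f(\mathbf X)\mid\mathbf X_1=\mathbf x,\mathbf X_2=\mathbf y]-f_1(\mathbf x)-f_1(\mathbf y)+\mathbb Ef(\mathbf X).$$

Let $\|f_2\|$ be the norm in $L^2(\pi\otimes\pi)$. Orthogonality of the Hoeffding decomposition gives $\binom n2\|f_2\|^2\le\mathbb Ef(\mathbf X)^2$. The conditional expectation in $f_2$ depends only on $\mathbf x+\mathbf y$, so

$$f_1(\mathbf y+\mathbf e_k)-f_1(\mathbf y)-f_1(\mathbf e_k)+f_1(\mathbf 0)=f_2(\mathbf y,\mathbf e_k)-f_2(\mathbf y+\mathbf e_k,\mathbf 0).\tag{18}$$

Let $\tilde f$ be $f_1$ minus the affine function that agrees with it at $\mathbf 0,\mathbf e_1,\dots,\mathbf e_K$. Add the cells of $\mathbf x$ one at a time. By (18), $\tilde f(\mathbf x)$ is a signed sum of at most $2|\mathbf x|$ values $f_2(\mathbf y,\mathbf y')$ with $\mathbf y+\mathbf y'\le\mathbf x$. Hence (17) gives

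$$\pi(\mathbf x)\,|\tilde f(\mathbf x)|\le2|\mathbf x|\,(C\sqrt\rho)^{|\mathbf x|}\,\|f_2\|.$$

The mass and the mean of $\pi$ do not depend on $\theta$, so $\dot\pi$ annihilates affine functions. Also $\tilde f(\mathbf x)=0$ for $|\mathbf x|\le1$. If $\rho_0$ is small enough, (16) yields

$$|\partial_\theta\mathbb Ef(\mathbf X)|=n\Big|\sum_{|\mathbf x|\ge2}\dot\pi(\mathbf x)\tilde f(\mathbf x)\Big|\le Cn\|f_2\|\sum_{|\mathbf x|\ge2}|\mathbf x|^2(C\sqrt\rho)^{|\mathbf x|}\le C\rho\sqrt{\mathbb Ef(\mathbf X)^2}.$$

The final bound also holds for $n=1$. In that case $f_1=f$, and $\tilde f(\mathbf x)$ is a combination of values $f(\mathbf y)$ with $\mathbf y\le\mathbf x$, whose coefficients have absolute sum at most $2|\mathbf x|$. One then applies (17) with $\mathbf y'=\mathbf 0$.

Fisher information is the supremum of $(\partial_\theta\mathbb Ef)^2/\mathbb Ef^2$ over such $f$, so it is at most $C\rho^2$. For a general $\mathbf n$, reveal the contribution of each founder type separately. These $K$ contributions are independent, so (15) follows.

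### E.3 Large sampling proportions

Let $\rho_0<\rho\le1/2$. It now suffices to show that $I_{\mathbf X}(\theta)\le C$. Here $\mathbf A$, $\mathbf M$ and $\mathbf b$ refer to $\theta=0$. The generating function of a thinned clone is $\mathbf 1-\mathbf G(t)$, where

$$\mathbf G'=(\mathbf A+\theta\mathbf I)\mathbf G-(\mathbf b+\theta\mathbf 1)\mathbf G^2,\qquad\mathbf G(0)=\varrho(\mathbf 1-\mathbf s).$$

The function $e^{\theta(t-u)}\mathbf G(u)$ has the same value at $u=t$. It starts from $\frac32\rho(\mathbf 1-\mathbf s)$ and solves the equation in (1), with the original $\mathbf A$ and with division rates

$$b_k(u)=(b_k+\theta)e^{-\theta(t-u)}.$$

For complex $|\theta|<\theta_0$, we have $|b_k(u)/b_k-1|\le\frac65e^{1/5}-1<\frac12$. Hence $2\,\mathrm{Re}\,b_k(u)\ge b_k\ge\lambda_k$. By Lemma 6, the laws of $\mathbf X$ extend to an admissible family under the substitution $\theta=\theta_0\tanh w$.

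We verify the hypotheses of Lemma 8 for all real $w$. Put $\mu_k=(\mathbf n\mathbf M(t))_k$ and $\Gamma=\mathrm{diag}(1+\mu_k)$. By (6), $\mathrm{Var}\,X_k\le C\mu_k$, which gives (i).

Since $\varrho\in[\rho_0,0.92]$, we have $|1-\varrho+\varrho e^{i\xi_k}|\le e^{-c\xi_k^2}$. By (5), the characteristic function of a thinned type-$j$ clone therefore has modulus at most $1-c\sum_kM_{jk}(t)\xi_k^2$. Thus $|\hat p_w(\xi)|\le Ce^{-c\|\xi\|^2}$. The atom $p_w(\mathbf 0)\le e^{-c|\mathbf n|}$ satisfies the same bound, so (ii) holds with $q'=0$.

Applying Lemma 8 to real translates of the family gives $\mathcal I(w)\le C$ for all real $w$. Since $d\theta/dw\ge3\theta_0/4$ when $|\theta|\le\theta_0/2$, this proves (15). ∎
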